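# On the Exact Range of the Calculus of Forms

Claude

*Autonomous unpublished manuscript*

The form of a set-valued operator on a real Banach space is the support functional of its values. For operators with convex and weak* closed values, Groh showed that adding operators corresponds to adding forms if one operator is weak* compact-valued, or if both are monotone and satisfy Rockafellar's interior condition. We determine how far these hypotheses can be relaxed. In dimension at least two, the rule holds for all such monotone operators with given intersecting domains $A$ and $B$ if and only if $A-B$ obeys a one-sided uniform boundedness principle. A second criterion settles the case where one operator and the domain of the other are given. Finally, let $A$ and $B$ be domains of convex subdifferentials. Then the rule holds at a common point for all maximal monotone operators with these domains if and only if $A-B$ generates, as a cone, a closed subspace, or the two normal cones add up to the dual space.

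Keywords: Monotone operators, forms, constraint qualification, weak* closed sums, thick sets, nonreflexive Banach spaces

2020 Mathematics Subject Classification: 47H05, 46N10, 52A07

## 1. Introduction

The sum of two closed convex sets need not be closed. In the plane, a vertical line added to the epigraph of $t\mapsto 1/(1-t^2)$, $|t|<1$, gives an open strip. We ask when this can happen to the values of two monotone operators.

Let $E$ be a real Banach space with dual $E'$. Following Groh [9], we call $T\colon E\to\mathfrak P(E')$ *formidable* if its values are convex and weak* closed. Its *form* is $h(x,y):=\sup_{f\in Tx}\langle f,y\rangle$. Let $T,S$ be formidable with forms $h,k$, and let $x\in\operatorname{dom}T\cap\operatorname{dom}S$. By Hörmander's theorem [9, Theorem 1.1], the subdifferential $\partial_2[h+k](x,0)$ in the second variable is the weak* closure of $Tx+Sx$. Hence the calculus rule

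$$[T+S](x)=\partial_2[h+k](x,0) \tag{1}$$

says precisely that $Tx+Sx$ is weak* closed. Groh proves (1) if $Tx$ is weak* compact [9, Lemma 3.1], and also [9, Proposition 1.3] if $T$ and $S$ are monotone and

$$\operatorname{int}\operatorname{dom}T\cap\operatorname{dom}S\neq\varnothing. \tag{α}$$

He observes that (1) is necessary for the maximal monotonicity of $T+S$. The examples of Yang [15] and Boţ [3] show that (α) does not make the sum of two maximal monotone operators maximal. Thus (1) is a part of the sum theorem which survives in every Banach space.

The usual way to weaken (α) is the following theorem.

**Theorem 1.1 (Attouch and Brezis [2]).** *Let $p,q$ be proper, convex, and lower semicontinuous on $E$, with $\operatorname{dom}p\cap\operatorname{dom}q\ne\varnothing$. If $\mathbb R_+(\operatorname{dom}p-\operatorname{dom}q)$ is a closed subspace, then $\partial[p+q]=\partial p+\partial q$.*

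For maximal monotone operators, Voisei [14, Corollary 5.6] shows that the analogous condition on the projected domains of the Fitzpatrick functions makes $T+S$ representable, which implies (1). Compare also [13]. These are sufficient conditions. To state an exact one, we call a set $M\subset E$ *thick* if every subset of $E'$ which is bounded from above at each point of $M$ is norm bounded. This is a one-sided variant of the notion surveyed by Nygaard [11].

**Theorem 1.2.** *Suppose that $\dim E\ge2$. Let $A,B\subset E$ be arbitrary sets and $x\in A\cap B$. Then the following are equivalent.*

(a) *Rule (1) holds at $x$ for all monotone formidable $T,S$ with $\operatorname{dom}T=A$ and $\operatorname{dom}S=B$.*

(b) *The set $A-B$ is thick.*

*If (b) fails, then $T$ and $S$ can be chosen so that $Tx+Sx$ is not norm closed.*

In every infinite dimensional space there are domains which satisfy (b) although their convex hulls violate the Attouch–Brezis condition. In $\ell^\infty$ both can be uniformly discrete, see Example 3.2. Our next theorem keeps one operator fixed. It contains both of Groh's calculus results.

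**Theorem 1.3.** *Let $T$ be formidable with form $h$, let $B\subset E$, and let $x\in\operatorname{dom}T\cap B$. Put $M:=\operatorname{dom}h(x,\cdot)-(B-x)$. Then the following are equivalent.*

(a) *Rule (1) holds at $x$ for every monotone formidable $S$ with $\operatorname{dom}S=B$.*

(b) *The set $M+\mathbb Rd$ is thick for every nonzero $d\in\operatorname{dom}h(x,\cdot)$, and $Tx+\mathbb Rz=E'$ for every nonzero $z\in E'$ which is nonpositive on $M$.*

For $B=\{x\}$ monotonicity is no restriction, and one asks which sets have a closed sum with every other set. This question belongs to the theory of continuous convex sets of Gale and Klee [8]. For reflexive spaces, see [1, 7].

The counterexamples behind Theorems 1.2 and 1.3 need not be maximal. Passing to maximal extensions may enlarge the domains and may add the missing point of $Tx+Sx$. A different construction is therefore needed, and the criterion changes as well. We call a set a *subdifferential domain* if it equals $\operatorname{dom}\partial p$ for some proper, convex, and lower semicontinuous $p$. Every nonempty closed convex set is one, but in general such a set need be neither closed nor convex.

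**Theorem 1.4.** *Let $A,B\subset E$ be subdifferential domains and $x\in A\cap B$. Then the following are equivalent.*

(a) *Rule (1) holds at $x$ for all maximal monotone $T,S$ with $\operatorname{dom}T=A$ and $\operatorname{dom}S=B$.*

(b) *The set $\partial p(x)+\partial q(x)$ is weak\* closed for all proper, convex, and lower semicontinuous $p,q$ with $\operatorname{dom}\partial p=A$ and $\operatorname{dom}\partial q=B$.*

(c) *The set $\mathbb R_+(A-B)$ is a closed subspace, or $N_A(x)+N_B(x)=E'$.*

*If (c) fails and $A\cap B\neq\{x\}$, then $p$ and $q$ can be chosen so that $\partial p(x)+\partial q(x)$ is not norm closed.*

The closest earlier result known to us is due to Ernst and Théra [6], who prove a converse to the qualification condition in the calculus of convex functionals. The idea of exploiting a supremum which is not attained on an unbounded weak* closed convex set occurs there too. Their condition concerns effective domains. Here we prescribe the exact sets on which subgradients exist, and we obtain a sum that is not closed, which is stronger than a failure of the subdifferential sum formula.

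The implication (c)⇒(a) holds for arbitrary domains. We do not decide the converse for domains of maximal monotone operators which are not subdifferential domains. For closed convex domains, Groh's necessary condition turns out to be sufficient in the following sense.

**Corollary 1.5.** *Let $A,B\subset E$ be closed and convex, and $x\in A\cap B$. Rule (1) holds at $x$ for all maximal monotone $T,S$ with domains $A,B$ if and only if $T+S$ is maximal monotone for all such $T,S$.*

We end with some notation. The closed unit ball of $E'$ is $U'$. For a nonempty $P\subset E'$ we write $\sigma_P$ for its support functional and $\operatorname{bar}P:=\operatorname{dom}\sigma_P$. The normal cone is $N_A(x):=\{f\in E'\mid\langle f,a-x\rangle\le0\text{ for all }a\in A\}$. The right directional derivative of $p$ at $x$ in direction $y$ is $\delta_+p(x,y)$. We use that, for proper, convex, and lower semicontinuous $p$, the operator $\partial p$ is maximal monotone [12] and its domain is dense in $\operatorname{dom}p$ [4]. In the proofs of the theorems we translate the domains so that $x=0$.

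## 2. Thick Sets and the Domain of a Form

Let $P\subset E'$ be nonempty, convex, and weak* closed. By Hörmander's theorem, $f\in P$ if and only if $f\le\sigma_P$. This has three consequences.

- We have $P=E'$ if and only if $\operatorname{bar}P=\{0\}$.
- We have $P+\mathbb R_+z=P$ if and only if $z$ is nonpositive on $\operatorname{bar}P$.
- If $P\neq E'$, then the supremum $\sigma_P(d)$ is attained for some $d\neq0$. Indeed, by [4] the functional $\sigma_P$ has a subgradient at some $d\ne0$, and this subgradient is a maximizer.

Moreover, if $T$ is monotone and formidable and $0\in\operatorname{dom}T$, then by [9, Lemma 2.8]

$$\operatorname{dom}T\subset\operatorname{bar}(T0). \tag{2}$$

**Lemma 2.1.** *Let $P,Q\subset E'$ be nonempty, convex, and weak\* closed. If $\operatorname{bar}P-\operatorname{bar}Q$ is thick, then $P+Q$ is weak\* closed.*

**Proof.** Fix $r>0$. Suppose that $f\in P$, $g\in Q$, and $\|f+g\|\le r$. For $y\in\operatorname{bar}P$ and $y'\in\operatorname{bar}Q$ we have

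$$\langle f,y-y'\rangle\le\sigma_P(y)+\sigma_Q(y')+r\|y'\|.$$

By thickness, all such $f$ lie in a ball $sU'$. Hence

$$(P+Q)\cap rU'=\big[(P\cap sU')+(Q\cap(r+s)U')\big]\cap rU'$$

is weak* compact. The Krein–Šmulian theorem gives the assertion. □

**Lemma 2.2.** *If $M$ is not thick, then there is $z\in E'$, possibly zero, which is nonpositive on $M$ and such that $M+\mathbb Rd$ is not thick whenever $\langle z,d\rangle=0$.*

**Proof.** Choose a sequence $(u_n)$ with $\|u_n\|\to\infty$ which is bounded from above at each point of $M$. Let $z$ be a weak* cluster point of $u_n/\|u_n\|$. Then $z$ is nonpositive on $M$. If $\langle z,d\rangle=0$, then $\langle u_n,d\rangle/\|u_n\|\to0$ along a subsequence. The sequence $u_n/(1+|\langle u_n,d\rangle|)$ is therefore unbounded, and it is bounded from above at each point of $M+\mathbb Rd$. □

The next lemma is the familiar convex series argument, compare [10].

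**Lemma 2.3.** *Let $F,G$ be closed, bounded, and convex subsets of a Banach space $Y$, both containing $0$. If $\mathbb R_+(F+G)\neq Y$, then $\{u\in Y'\mid u\le1\text{ on }F+G\}$ is unbounded.*

**Proof.** Otherwise, by the bipolar theorem, $\operatorname{cl}(F+G)$ contains the closed ball of some radius $\delta>0$ about $0$. Given $\|y\|\le\delta/2$, choose $y_n\in F+G$ successively with

$$\Big\|y-\sum_{i=1}^n2^{-i}y_i\Big\|\le2^{-n-1}\delta.$$

Since $F$ and $G$ are closed, bounded, and convex, we get $y=\sum_i2^{-i}y_i\in F+G$. Thus $\mathbb R_+(F+G)=Y$, a contradiction. □

**Lemma 2.4.** *Let $0\in M$ and $d\in E$. Suppose that $R\subset E'$ is unbounded, but bounded from above at each point of $M+\mathbb Rd$. Then there are $z_n\in[0,1]R$ and $y_0\in E$ with*

$$\limsup_n\langle z_n,y\rangle\le0\ \text{ for all }y\in M,\qquad\langle z_n,d\rangle\to0,\qquad\langle z_n,y_0\rangle\to+\infty. \tag{3}$$

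**Proof.** Take $u_n\in R$ with $1\le\|u_n\|\to\infty$ and put $z_n:=\|u_n\|^{-1/2}u_n$. The first two properties are clear. By the uniform boundedness principle, $\langle z_n,y_0\rangle$ is unbounded for some $y_0$. Pass to a subsequence and, if necessary, replace $y_0$ by $-y_0$. □

We shall also need an elementary fact. If the real sequence $(a_n)$ is bounded from above and $c_n>0$, then

$$\lim_{t\to\infty}\ \sup_n\,(a_n-tc_n)\le\limsup_na_n. \tag{4}$$

This holds because any finite number of the terms tend to $-\infty$ as $t\to\infty$.

## 3. The Calculus Problem

We first construct an operator with a prescribed domain whose form is not attained in a given direction.

**Lemma 3.1.** *Let $0\in B\subset E$, and let $e\in E'$ satisfy $\langle e,d\rangle=1$. Suppose that (3) holds with $M=-B$, and put $\theta_n:=1-|\langle z_n,d\rangle|-1/n$. Then there is a monotone formidable $S$ with $\operatorname{dom}S=B$ such that $\theta_ne-z_n\in S0$ for all $n$, and $\langle g,d\rangle<1$ for all $g\in S0$.*

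**Proof.** Put $g_n:=\theta_ne-z_n$, and let $Q$ be the weak* closed convex hull of the $g_n$. We have $\theta_n\to1$, $\langle g_n,d\rangle\le1-1/n$, and $\langle g_n,y_0\rangle\to-\infty$. Suppose that $g\in Q$ and $\langle g,d\rangle\ge1$. Then for all $t>0$

$$\langle g,y_0\rangle\le\langle g,y_0+td\rangle-t\le\sup_n\big(\langle g_n,y_0\rangle-t/n\big),$$

which contradicts (4). Hence $\langle g,d\rangle<1$ on $Q$.

Let $W:=\{g_n\mid n\ge1\}\cup2\|e\|U'$. For $b\in B\setminus\{0\}$ we have

$$\limsup_n\langle g_n,b\rangle\le\langle e,b\rangle<2\|e\|\|b\|.$$

So the supremum $\sigma_W(b)$ is attained on $W$, and $\partial\sigma_W(b)\ne\varnothing$. Define $S0:=Q$, $Sb:=\partial\sigma_W(b)$ for $b\in B\setminus\{0\}$, and $Sy:=\varnothing$ for $y\notin B$. This operator is formidable. It is monotone because its graph is contained in that of $\partial\sigma_W$. □

**Proof of Theorem 1.2.** By (2) we have $A-B\subset\operatorname{bar}(T0)-\operatorname{bar}(S0)$. Thus (b)⇒(a) follows from Lemma 2.1.

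Suppose that $A-B$ is not thick. Since $\dim E\ge2$, Lemma 2.2 gives $d\neq0$ such that $A-B+\mathbb Rd$ is not thick. Lemma 2.4 yields $(z_n)$ and $y_0$ satisfying (3) with $M=A-B$, a set which contains $A$ and $-B$.

Choose $e$ with $\langle e,d\rangle=1$. Apply Lemma 3.1 to $B,z_n,y_0$ to obtain $S$, and to $A,-z_n,-y_0$ to obtain $T$. Then

$$2\theta_ne=(\theta_ne+z_n)+(\theta_ne-z_n)\in T0+S0.$$

The norm limit $2e$ is not in $T0+S0$, because every element of this set takes a value less than $2$ at $d$. □

**Example 3.2.** Let $A$ be the kernel of a discontinuous linear functional, and $B=\{0\}$. If $A$ were not thick, the functional $z$ of Lemma 2.2 would be zero, since $A$ is dense. Then $E=A+\mathbb Rd$, where $d\notin A$, would not be thick, which is absurd. Hence (1) always holds for these domains, although $\mathbb R_+(A-B)$ is not closed.

For an explicit example take $E=\ell^\infty$ and $A=B=\{0,1\}^{\mathbb N}$. By the Nikodym–Grothendieck theorem [5, Chapter VII], a family in $E'$ which is bounded at every characteristic function is norm bounded. So $A-B$ is thick. Here $\mathbb R_+(\operatorname{co}A-\operatorname{co}B)$ is the proper dense subspace of finitely valued sequences.

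**Proof of Theorem 1.3.** Put $P:=T0$, so that $M=\operatorname{bar}P-B$.

(b)⇒(a) Let $Q:=S0$ and $M':=\operatorname{bar}P-\operatorname{bar}Q$. By (2) we have $M\subset M'$. If $M'$ is thick, Lemma 2.1 applies. Otherwise take the functional $z$ which Lemma 2.2 associates with $M'$.

If $z=0$, then no set $M+\mathbb Rd$ is thick. By (b) we get $\operatorname{bar}P=\{0\}$, that is, $P=E'$. If $z\ne0$, then $P+\mathbb R_+z=P$ and $Q-\mathbb R_+z=Q$, so $P+Q=P+Q+\mathbb Rz=E'$ by (b). In both cases $P+Q$ is weak* closed.

(a)⇒(b) We proceed in three steps.

*Step 1. If $d\neq0$ and the supremum $\sigma_P(d)$ is attained, then $M+\mathbb Rd$ is thick.*

Translating $P$ changes neither $M$ nor (a). So we may assume that $0\in P$ and $\sigma_P(d)=0$. Suppose that the claim fails. Let $\tau$ be the support functional of an unbounded set which contains $0$ and is bounded from above at each point of $M+\mathbb Rd$. Then

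$$\operatorname{bar}P\subset M+\mathbb Rd\subset\operatorname{dom}\tau\neq E.$$

The sets

$$F:=\{y\mid\|y\|\le1,\ \tau(y)\le1\},\qquad G:=\{y\mid\|y\|\le1,\ \sigma_P(y)\le1\}$$

satisfy $\mathbb R_+(F+G)=\operatorname{dom}\tau$. By Lemma 2.3 there is an unbounded sequence $(u_n)$ with $u_n\le1$ on $F+G$. The bound on $G$ gives $u_n\le\sigma_P+\|\cdot\|$, so $u_n$ belongs to the weak* closed convex set $P+U'$. Choose $f_n\in P$ with $\|u_n-f_n\|\le1$. The sequence $(f_n)$ is unbounded, and it is bounded from above at each point of $\operatorname{dom}\tau$.

Since $[0,1]P=P$, Lemma 2.4 gives $z_n\in P$ satisfying (3). Choose $e$ with $\langle e,d\rangle=1$ and take $S$ from Lemma 3.1. Then $\theta_ne\in P+S0$ for all $n$, while every element of $P+S0$ takes a value less than $1$ at $d$. So the limit $e$ is missing, contrary to (a).

*Step 2. If $z\ne0$ is nonpositive on $M$, then $P+\mathbb Rz=E'$.*

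Define $S$ on $B$ by $S0:=-\mathbb R_+z$ and $Sb:=\{0\}$ for $b\ne0$. It is monotone, since $z$ is nonnegative on $B$. By (a), the set $P+\mathbb Rz=P+S0$ is weak* closed. If it is not $E'$, its support functional is attained at some $d\ne0$. Then $\langle z,d\rangle=0$, and $\sigma_P(d)$ is attained. The ray $\mathbb R_+z$ shows that $M+\mathbb Rd$ is not thick, contrary to Step 1.

*Step 3. The set $M+\mathbb Rd$ is thick for every nonzero $d\in\operatorname{bar}P$.*

Otherwise apply Lemma 2.2 to $M+\mathbb Rd$. The resulting $z$ is nonpositive on $M$ and vanishes at $d$. Thus $P+\mathbb Rz$ is bounded from above at $d$, and Step 2 forces $z=0$. It follows that $M+\mathbb Rd'$ is not thick for any $d'\in E$. But $P\ne E'$, so $\sigma_P(d')$ is attained for some $d'\ne0$. This contradicts Step 1. □

The case $B=\{0\}$ identifies the sets which can replace the weak* compact sets in [9, Lemma 3.1].

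**Corollary 3.3.** *Let $P\subset E'$ be nonempty, convex, and weak\* closed. Then $P+Q$ is weak\* closed for every convex and weak\* closed $Q$ if and only if $\operatorname{bar}P\setminus\{0\}$ is open and $P+\mathbb Rz=E'$ for every $z\neq0$ with $P+\mathbb R_+z=P$.*

**Proof.** We may assume that $0\in P$. Let $d\in\operatorname{bar}P$. With $G$ as in Step 1 we have $\operatorname{bar}P+\mathbb Rd=\mathbb R_+(G+[-d,d])$. By Lemma 2.3 this set is thick if and only if it equals $E$. The latter means that $d$ is an algebraic interior point of $\operatorname{bar}P$. For the domain of a lower semicontinuous convex functional on a Banach space, the algebraic interior is the interior. Now apply Theorem 1.3. □

**Example 3.4.** Neither condition in Theorem 1.3 (b) can be omitted, even for $B=\{0\}$. The set $P=\{u\in\ell^2\mid\sup_n|u_n|\le1\}$ contains no ray, but $\operatorname{bar}P=\ell^1$ has empty interior. For

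$$P=\Big\{(t,u)\in\mathbb R\times\ell^2\ \Big|\ t\ge\sum_nn^2u_n^2\Big\},$$

the set $\operatorname{bar}P\setminus\{0\}$ is an open half-space, but $P+\mathbb R(1,0)\ne\mathbb R\times\ell^2$.

## 4. The Maximal Monotone Case

We first make a given functional flat at the origin, and then add a perturbation whose singularity is confined to the origin. Neither step changes the domain of the subdifferential.

Call a convex and lower semicontinuous $p_1$ *normalized* if $p_1(0)=0$ and $p_1\ge\|\cdot\|$. Every subdifferential domain $A=\operatorname{dom}\partial p_0$ with $0\in A$ comes from a normalized functional, namely

$$p_1:=p_0-p_0(0)-f_0+\|\cdot\|,\qquad\text{where }f_0\in\partial p_0(0).$$

For normalized $p_1$ we put $F:=\{p_1\le1\}$ and $K:=\mathbb R_+F$. The set $F$ is closed, bounded, and convex. Convexity gives $\{p_1\le m\}\subset mF$ for $m\ge1$, so $K=\mathbb R_+\operatorname{dom}p_1$.

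**Lemma 4.1.** *Let $p_1$ be normalized, and let $\varphi\colon E\to[0,\infty]$ be convex and lower semicontinuous with $\varphi(0)=0$. Suppose that $\varphi$ is finite and Lipschitz on $\{v\in mF\mid\|v\|\ge\delta\}$ for all $m\ge1$ and $\delta>0$. Then $p:=p_1^2+\varphi$ is proper, convex, and lower semicontinuous, $\operatorname{dom}\partial p=\operatorname{dom}\partial p_1$, and*

$$\partial p(0)=\{f\in E'\mid\langle f,y\rangle\le\delta_+\varphi(0,y)\text{ for all }y\in K\}.$$

**Proof.** The first assertion is clear, and $\operatorname{dom}p=\operatorname{dom}p_1$. Both $p$ and $p_1$ have the subgradient $0$ at the origin. By the Hahn–Banach theorem, a proper convex functional $\psi$ has a subgradient at $y\in\operatorname{dom}\psi$ if and only if there is $c\ge0$ with

$$\psi(y)-\psi(v)\le c\|v-y\|\quad\text{for all }v\text{ near }y. \tag{5}$$

Let $0\ne y\in\operatorname{dom}p_1$, and choose $m\ge1$ with $m^2\ge p(y)$. If $p_1(v)>m$, then the inequality in (5) is automatic for both $p$ and $p_1$. On the set $\{p_1\le m\}$, the functional $\varphi$ is Lipschitz near $y$, and

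$$p_1(y)^2-p_1(v)^2=\big(p_1(y)+p_1(v)\big)\big(p_1(y)-p_1(v)\big),$$

where the first factor lies between $p_1(y)>0$ and $2m$. So $p$ satisfies (5) if and only if $p_1$ does.

Finally, $p_1(ty)^2\le t^2$ for $y\in F$ and $0\le t\le1$. Hence $\delta_+p(0,\cdot)$ equals $\delta_+\varphi(0,\cdot)$ on $K$, and it is $+\infty$ elsewhere. This gives the formula for $\partial p(0)$. □

**Lemma 4.2.** *Let $p_1$ be normalized, and let $d_j\in K$ converge to $d$. Let $\ell_0,\ell_1,\ldots\in E'$ satisfy $\langle\ell_0,d\rangle=3$ and*

$$\ell_n-\ell_{n-1}\le2^{-n}\quad\text{on }F\cup\{d_j\mid j\ge1\}\cup\{-d\},\qquad n\ge1. \tag{6}$$

*Then $\ell(y):=\lim_n\langle\ell_n,y\rangle$ exists in $[-\infty,\infty)$ for $y\in K\cup\{d\}$, and $\ell(d)$ is finite. Put $\rho_n:=1-1/n$. There is a proper, convex, and lower semicontinuous $p$ with $\operatorname{dom}\partial p=\operatorname{dom}\partial p_1$ such that:*

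(i) *$\rho_n\ell_n\in\partial p(0)$ for all $n\ge1$.*

(ii) *Every $f\in\partial p(0)$ satisfies $\langle f,d\rangle\le\ell(d)$, and equality implies $f\le\ell$ on $K$.*

**Proof.** The limits exist because the positive parts of the increments are summable. By continuity (6) also holds at $d$, so $|\langle\ell_n,d\rangle-\ell(d)|\le2^{-n}$ and $\ell(d)\ge2$. Therefore

$$c_n:=\ell(d)-\rho_n\langle\ell_n,d\rangle\ge2/n-2^{-n}>0. \tag{7}$$

Define

$$s(y):=\sup_{n\ge1}\rho_n\langle\ell_n,y\rangle,\qquad\varphi(y):=\max\Big\{s(y),\ \sup_{n\ge1}\Big(\langle\ell_n,y\rangle+\frac{\|y\|}n-2^{-n}\Big)\Big\}.$$

The functional $\varphi$ is convex and lower semicontinuous with $\varphi(0)=0$. Since $\rho_1=0$, we have $\varphi\ge s\ge0$.

We check the Lipschitz hypothesis of Lemma 4.1. Given $m$ and $\delta$, choose $N$ with $(m+1)2^{-N}\le\delta/(2N)$. If $v\in mF$, $\|v\|\ge\delta$, and $n\ge2N$, then (6) gives

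$$\langle\ell_n,v\rangle+\frac{\|v\|}n\le\langle\ell_N,v\rangle+m2^{-N}+\frac{\|v\|}{2N}\le\langle\ell_N,v\rangle+\frac{\|v\|}N-2^{-N}.$$

Also $\rho_n\langle\ell_n,v\rangle\le\max\{0,\langle\ell_n,v\rangle\}$. So on this set $\varphi$ is the maximum of its finitely many terms with $n<2N$, and it is Lipschitz there. Lemma 4.1 applies to $p:=p_1^2+\varphi$.

For $y\in K$ and $t>0$ we have

$$t\varphi(y/t)=\max\Big\{s(y),\ \sup_n\Big(\langle\ell_n,y\rangle+\frac{\|y\|}n-t2^{-n}\Big)\Big\}.$$

Let $t\to\infty$. From (4) and $\ell(y)\le s(y)$ we get $\delta_+\varphi(0,y)=s(y)$. Hence $\partial p(0)=\{f\mid f\le s\text{ on }K\}$, which proves (i).

For (ii), let $f\in\partial p(0)$, $y\in F$, and $t\ge0$. The point $v_j:=y+td_j$ lies in $K$. For every $N$, (6) yields

$$\langle f,v_j\rangle\le s(v_j)\le\max\Big\{\max_{n\le N}\rho_n\langle\ell_n,v_j\rangle,\ \langle\ell_N,v_j\rangle+(1+t)2^{-N}\Big\}.$$

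Let first $j\to\infty$ and then $N\to\infty$. Since $\ell(y)+t\ell(d)\le s(y+td)$, we obtain $\langle f,y+td\rangle\le s(y+td)$. In terms of (7) this reads

$$\langle f,y\rangle+t\big(\langle f,d\rangle-\ell(d)\big)\le\sup_n\big(\rho_n\langle\ell_n,y\rangle-tc_n\big).$$

Taking $y=0$ gives $\langle f,d\rangle\le\ell(d)$. If equality holds, let $t\to\infty$ and use (4) to get $\langle f,y\rangle\le\ell(y)$. By positive homogeneity this extends from $F$ to $K$. □

**Proof of Theorem 1.4.** (c)⇒(a) Put $P:=T0$ and $Q:=S0$. Maximality gives $P+N_A(0)=P$ and $Q+N_B(0)=Q$. If $N_A(0)+N_B(0)=E'$, then $P+Q=E'$.

Suppose that $Y:=\mathbb R_+(A-B)$ is a closed subspace. Both normal cones contain the annihilator of $Y$, so $\operatorname{bar}P$ and $\operatorname{bar}Q$ lie in $Y$. Together with (2) this gives $\operatorname{bar}P-\operatorname{bar}Q=Y$. Theorem 1.1, applied to $\sigma_P$ and $\sigma_Q$ at $0$, yields (1).

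(a)⇒(b) Subdifferentials are maximal monotone.

(b)⇒(c) Suppose that (c) fails. Choose normalized $p_1,q_1$ with $\operatorname{dom}\partial p_1=A$ and $\operatorname{dom}\partial q_1=B$. Put

$$F:=\{p_1\le1\},\qquad G:=\{q_1\le1\},\qquad K:=\mathbb R_+F,\qquad L:=\mathbb R_+G.$$

Let $Y$ be the closed linear span of $F\cup G$. Note that $K-L=\mathbb R_+(F-G)$.

*Step 1. A common tangent direction.*

Since $A$ is dense in $\operatorname{dom}p_1$, the cone $N_A(0)$ consists of the functionals which are nonpositive on $K$. Likewise, $N_B(0)$ consists of those which are nonpositive on $L$. Lemma 4.1 with $\varphi=0$ shows that $\partial(p_1^2)$ and $\partial(q_1^2)$ have domains $A$ and $B$, and values $N_A(0)$ and $N_B(0)$ at the origin.

If $N_A(0)+N_B(0)$ is weak* dense, then it is not weak* closed, and (b) fails. This case requires $A\cap B=\{0\}$, since $N_A(0)+N_B(0)$ is nonpositive on $A\cap B$. From now on assume that the sum of the normal cones is not weak* dense. By separation it is nonpositive at some $d\ne0$, and the bipolar theorem gives $d\in\operatorname{cl}K\cap\operatorname{cl}L$. Choose $d_j\in K$ and $d_j'\in L$, both converging to $d$.

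*Step 2. We have $K-L\ne Y$.*

Suppose otherwise, and let $v\in\frac12(F-G)$. Then

$$\tfrac12(F-G)\subset\operatorname{dom}p_1(\cdot+v)-\operatorname{dom}q_1\subset Y.$$

By Theorem 1.1, the subdifferential of the proper functional $p_1(\cdot+v)+q_1$ is $\partial p_1(\cdot+v)+\partial q_1$. Its domain is nonempty by [4], so $v\in A-B$. Hence $\mathbb R_+(A-B)=Y$, although (c) fails.

*Step 3. A series without continuous linear minorant.*

Let

$$H:=(F-G)\cup\{d_j\mid j\ge1\}\cup\{-d_j'\mid j\ge1\}\subset K-L.$$

We construct $z_n\in E'$ with $z_n\le2^{-n}$ on $H$. Writing $w_0:=0$ and $w_n:=z_1+\dots+z_n$, the limit $w(y):=\lim_n\langle w_n,y\rangle$ then exists in $[-\infty,\infty)$ for all $y\in K-L$. We also arrange that

$$\inf\{w(y)\mid y\in K-L,\ \|y\|\le1\}=-\infty. \tag{8}$$

If $K-L$ is not dense in $Y$, there is $z\in E'$ which is nonpositive on $K-L$ and does not vanish on $Y$. It is negative at some point of $K-L$, so $z_n:=z$ will do.

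Now let $K-L$ be dense in $Y$. By Step 2 and Lemma 2.3 there are $u_i\in Y'$ of norm one with $\sup_{F-G}u_i\to0$. Then $\limsup_i\langle u_i,y\rangle\le0$ for every $y\in K-L$. By equicontinuity this is uniform on totally bounded subsets of $K-L$, so $\sup_Hu_i\to0$. Extend the $u_i$ to $E$.

Suppose that $z_1,\dots,z_{n-1}$ and $y_1,\dots,y_{n-1}\in K-L$ have been chosen. Put $z_n:=(n+1+\|w_{n-1}\|)u_i$, with $i$ so large that $z_n\le2^{-n}$ on $H\cup\{y_1,\dots,y_{n-1}\}$. The restriction of $w_n$ to $Y$ has norm at least $n+1$. By density there is $y_n\in K-L$ with $\|y_n\|\le1$ and $\langle w_n,y_n\rangle\le-n$. The later terms of the series contribute at most $1$ at $y_n$, so $w(y_n)\le1-n$. This proves (8).

*Step 4. The two functionals.*

Since $\pm d\in\operatorname{cl}H$, we have $|\langle z_n,d\rangle|\le2^{-n}$. Choose $e\in E'$ with $\langle e,d\rangle=3$. Apply Lemma 4.2 to $p_1$, $(d_j)$, and $\ell_n:=e+w_n$, and then to $q_1$, $(d_j')$, and $\ell_n':=e-w_n$. We obtain $p,q$ with $\operatorname{dom}\partial p=A$, $\operatorname{dom}\partial q=B$, and

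$$2\rho_ne=\rho_n\ell_n+\rho_n\ell_n'\in\partial p(0)+\partial q(0).$$

Suppose that the norm limit $2e$ equals $f+g$ with $f\in\partial p(0)$ and $g\in\partial q(0)$. Then $\langle f+g,d\rangle=6=\ell(d)+\ell'(d)$, where $\ell,\ell'$ are the two limit functionals. So equality holds in Lemma 4.2 (ii) for both $f$ and $g$. For $y\in K$ and $y'\in L$ it follows that

$$\langle f-e,y-y'\rangle=\langle f-e,y\rangle+\langle g-e,y'\rangle\le w(y)+w(-y')=w(y-y').$$

This contradicts (8). Hence $\partial p(0)+\partial q(0)$ is not norm closed, and (b) fails. In view of Step 1, the last assertion of the theorem follows as well. □

**Proof of Corollary 1.5.** A maximal monotone sum has weak* closed values, which gives one direction. For the other, Theorem 1.4 yields (c). If $\mathbb R_+(A-B)$ is a closed subspace, we use Voisei's theorem [14, Theorem 5.10 (β)]: under this condition, two maximal monotone operators with closed convex domains in a Banach space have a maximal monotone sum. If $N_A(x)+N_B(x)=E'$, then $A\cap B=\{x\}$ and the graph of $T+S$ is $\{x\}\times E'$, which is maximal monotone. □

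**Example 4.3.** Let $D\subset E$ be compact, convex, and infinite dimensional. The subspace $\mathbb R_+(D-D)$ is $\sigma$-compact, so by Baire's theorem it is not closed. Moreover, $N_D(x)+N_D(x)=N_D(x)\ne E'$. Thus for every $x\in D$ there are $p,q$ with $\operatorname{dom}\partial p=\operatorname{dom}\partial q=D$ such that $\partial p(x)+\partial q(x)$ is not norm closed.

Groh's sum theorem [9, Theorem 1.6] assumes that $\operatorname{dom}\partial p$ is closed and lies in the interior of $\operatorname{dom}T$. Without the interior, already the calculus rule (1) can fail, even if $T$ is a subdifferential and the two domains are the same compact set.
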